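# Action Waves Add Collectively in a Model Nerve

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Hady and Machta described the mechanical pulse that accompanies an action potential as an electrically driven surface wave on one axon, the Action Wave (AW). To compare with recordings from a nerve of ten million axons, they assumed that the axons swell independently. Here we ask how AWs actually add. We analyze their linear model for $N$ identical parallel axons in a common viscous fluid, with no sheath and with elasticity acting on circumferentially averaged strains. In a nerve that has no large holes and is stiff compared with its inertia and external drag, we prove that the mean axonal response is that of a tube carrying no axial force. This law is explicit and independent of the packing. For the published garfish parameters, synchronous firing and a dense packing, it gives the mean radial strain to within 0.5% at wavelengths from 1.3 mm to 6 cm. At the long end of this range, independence underestimates that strain more than twelvefold. For evenly packed nerves that are thin compared with the wavelength, we also find the large-$N$ response at every stiffness. It has a collective resonance, at which the mean strain per axon exceeds that of an isolated axon by a factor $N$, up to a logarithm. No arrangement of axons can give faster growth in $N$.

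## Significance

Many measurements of the mechanical side of the nerve impulse are made on whole nerves, while the theories describe single fibers. We give a controlled passage from one to the other in the Action Wave model. An isolated thin axon is held back by the fluid around it, but axons that fire together carry that fluid along. This changes the size and the frequency dependence of the predicted signal. It also allows a bundle of individually overdamped axons to resonate.

## Introduction

Nerve fibers swell and shorten as an Action Potential (AP) passes [1–3]. El Hady and Machta [4] attributed these motions to the voltage dependence of the forces in the membrane, which drive an elastic tube immersed in viscous fluid. One of their two experimental comparisons is with the garfish olfactory nerve. For it they computed the displacement of one axon in an unbounded bath and multiplied by $\sqrt N$, with $N=10^7$.

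There is a simple reason to question this step. With their viscosity, momentum diffuses about $50\,\mu$m in a millisecond. In that nerve, about $10^5$ other axons lie within this distance, so the fluid that resists one AW is being driven by all of its neighbors.

Other theories of the mechanical pulse, based on membrane solitons [5], axoplasmic pressure waves [6] or coupled wave equations [7], also concern a single fiber. Small bundles have been simulated under external loads in the study of injury [8]. Homogenization has been applied to vibrating tube bundles [9] and to strings in viscous fluid [10]. To our knowledge, the superposition of electrically driven AWs has not been calculated.

Here we calculate it, with error bounds that require neither a periodic nor a random arrangement of axons. Two physical ingredients are classical: viscous flow in a tube whose wall can move axially [11], and the joint motion of fluid and skeleton in a porous medium [12]. Our contribution is to determine when the $N$-axon problem reduces to such descriptions, how accurately, and what they imply for the AW.

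## Results

We first reduce the motion of $N$ axons to a scalar equation and bound its solutions. We then treat stiff nerves and apply the result to the garfish. Finally we treat nerves of any stiffness and locate their resonance. Proofs are in the Supplementary Text.

### Axons interact through a single scalar field

The axons are infinite cylinders parallel to the $z$ axis. Their cross sections $D_1,\dots,D_N$ are non-overlapping discs of radius $r$, with centers $y_j$. An incompressible fluid of density $\varrho$ and viscosity $\eta$ fills and surrounds them. Its displacement $\vec\Delta$ obeys the linearized Navier–Stokes equations, and the membranes move with it.

Let $h_j$ and $l_j$ be the relative radial displacement and the axial stretch of membrane $j$, each averaged around the circumference. The potential energy per unit length is

$$
\sum_j \Big\{\pi r\left[\kappa h_j^2+\kappa_a(h_j+l_j)^2+\kappa_l l_j^2\right]-2\pi r f_j\,(h_j+l_j)\Big\}. \tag{1}
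$$

Here $\kappa>0$ and $\kappa_a,\kappa_l\ge0$ are the ring, area and longitudinal moduli discussed in [4], whose calculations use $\kappa_a=\kappa_l=0$. The drive $f_j$ is the fall in membrane tension. In [4] it is the change from rest of $C_0V_m^2$, where $C_0$ is the specific capacitance and $V_m$ is the potential difference across the membrane. For $N=1$, Eq. 1 is their model.

It is convenient to replace $h_j$ by $\mu_j=2h_j+l_j$, the relative volume change of a segment of axon. We write

$$
x_j=(l_j,\mu_j),\qquad \|x\|=|l|+|\mu|,\qquad \mathsf K=\begin{pmatrix}C&B\\B&A\end{pmatrix},
$$

$$
A=\kappa+\kappa_a,\qquad B=\kappa_a-\kappa,\qquad C=\kappa+\kappa_a+4\kappa_l .
$$

Note that $|B|\le A\le C$. The forces conjugate to $l_j$ and $\mu_j$ are

$$
(T_j,P_j)=\tfrac{\pi r}{2}\left[\mathsf Kx_j-2f_j\,(1,1)\right]. \tag{2}
$$

Physically, $T_j$ is the net axial force carried by the axon, and $P_j/\pi r^2$ is its excess pressure.

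We consider one Fourier mode $e^{i(kz-\omega t)}$ with $k,\omega>0$, and set

$$
c=\frac\omega k,\qquad \beta=\frac{\eta c}{k},\qquad Z=\frac{16\beta}{r}.
$$

For a traveling AP, $c$ is the conduction speed. The quantity $Z$ is the Poiseuille resistance of the axon, expressed as a surface modulus.

Everything is determined by the axial strain of the fluid, $w=\partial_z\Delta_z$, a function on the cross-sectional plane. Writing $\langle\cdot\rangle$ for a mean, incompressibility gives

$$
l_j(w)=\langle w\rangle_{\partial D_j},\qquad \mu_j(w)=\langle w\rangle_{\partial D_j}-\langle w\rangle_{D_j}.
$$

In terms of the transverse wavevector $q$, the equations of motion become

$$
\Big(1+\frac{k^2}{q^2}\Big)\left[\varrho c^2+i\beta(q^2+k^2)\right]\hat w=\hat\sigma,\qquad
\sigma(v)=\sum_j T_j\,l_j(v)+P_j\,\mu_j(v), \tag{3}
$$

where the distribution $\sigma$ is specified by its action on a test function $v$. No long-wave approximation has been made.

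**Theorem 1.** *For every arrangement of axons, Eq. 3 has a unique solution of finite dissipation. It satisfies*

$$
2|h_j|\le\|x_j\|\le\frac{2L}{Z}\sum_{i=1}^N|f_i|,\qquad L=\Big(1+2\sqrt{I_0(kr)K_0(kr)}\Big)^2 . \tag{4}
$$

Here $I_n$ and $K_n$ are modified Bessel functions, and $L\sim4\ln(1/kr)$ for thin axons.

At fixed speed $Z\propto1/k$, so an isolated axon hardly responds to the long-wavelength part of an AP. Eq. 4 also shows that the strain of an axon can grow at most linearly with the number of axons that fire.

### In a stiff nerve the axons carry almost no axial force

Let the nerve be a disc $\Omega$ of radius $R$ containing all the axons, with packing fraction $\phi=Nr^2/R^2$. We call the packing **$\Lambda$-dense** if every point of $\Omega$ lies within $\Lambda r$ of an axon's center. Axons may touch. A bar denotes an average over axons. The relative change in the nerve's cross-sectional area is $S=-\langle w\rangle_\Omega$.

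Imagine that the extracellular fluid moves with the membranes and that inertia is negligible. Then $T_j=0$, and Poiseuille flow inside the axon gives $P_j=8\pi i\beta\mu_j$. These two conditions define the *force-free response* $x_F$:

$$
\mathsf Mx_F=2f\,(1,1),\qquad \mathsf M=\begin{pmatrix}C&B\\B&A-iZ\end{pmatrix}.
$$

Explicitly,

$$
l_F=\frac{2(2\kappa-iZ)f}{\det\mathsf M},\qquad
h_F=\frac{(4\kappa_l+iZ)f}{\det\mathsf M},\qquad
S_F=2\phi h_F-(1-\phi)\,l_F, \tag{5}
$$

with $\det\mathsf M=4(\kappa\kappa_a+\kappa\kappa_l+\kappa_a\kappa_l)-iZC$. The second term in $S_F$ comes from extracellular fluid dragged along by the membranes. It is absent from any sum over independent axons.

The stresses that this picture neglects are measured by

$$
p=2(\varrho c^2+2\eta\omega)(1+2k^2R^2)+\frac{25\beta}{R^2},\qquad
\varepsilon=\frac{rp}{\phi}\Big(\frac1C+\frac4Z\Big).
$$

**Theorem 2.** *Suppose the packing is $\Lambda$-dense and*

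$$
200\Lambda^2rp\le C,\qquad 320\Lambda^4rp\le Z. \tag{6}
$$

*(a) If all axons have the same drive $f$, then*

$$
\|\bar x-x_F\|\le12\,\varepsilon\,\|x_F\|, \tag{7}
$$

$$
\Big(\frac1N\sum_j\|x_j-x_F\|^2\Big)^{1/2}\le9\sqrt\varepsilon\,\|x_F\|,\qquad
|S-S_F|\le11\Lambda^2\sqrt\varepsilon\,\|x_F\|. \tag{8}
$$

*(b) For arbitrary drives with mean $\bar f$ and root mean square modulus $f_{\rm rms}$,*

$$
\|\bar x-x_F(\bar f)\|\le18\sqrt\varepsilon\,\Big(\frac1C+\frac4Z\Big)f_{\rm rms}.
$$

In a stiff nerve, then, the AWs do add, whatever the packing and whichever axons fire. The wave to be added is the force-free wave of Eq. 5, which can differ greatly from the wave of an isolated axon.

### The garfish parameters lie in the force-free regime

For $\kappa_a=\kappa_l=0$ and a drive traveling at speed $c$, Eq. 5 is local in space:

$$
h_F=-\frac f\kappa,\qquad
l_F=\frac{2f}{\kappa}+\frac{r}{4\eta c}\,\partial_zf,\qquad
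S_F=-\frac{2f}{\kappa}-\frac{(1-\phi)\,r}{4\eta c}\,\partial_zf. \tag{9}
$$

We take the parameters of [4]: $N=10^7$, $r=0.125\,\mu$m, $R=0.5$ mm, $c=0.2$ m/s, $\kappa=1$ N/m, $\eta=3\times10^{-3}$ Pa s and $\varrho=10^3$ kg/m³. Then $\phi=0.625$, and in SI units

$$
Z=76800/k,\qquad p=2(40+0.0012k)(1+5\times10^{-7}k^2)+60000/k .
$$

For synchronous firing, Eq. 7 bounds the relative error in $\bar h=-f/\kappa$ by $12\varepsilon(1+4\kappa/Z)$. Since $p$ is convex in $k$, its maximum on an interval occurs at an endpoint. Eq. 6 holds with $\Lambda=2$ on both of the following ranges, so the errors apply to every 2-dense packing.

| $k$ (m⁻¹) | largest $p$ (Pa) | smallest $Z$ (N/m) | error in $\bar h$ |
|---|---|---|---|
| $10^2$ to $5\times10^3$ | 1254 | 15.36 | below 0.5% |
| $10^2$ to $10^4$ | 5310 | 7.68 | below 3% |

At $k=10^2$ m⁻¹ we have $Z=768$ and $L<61$. By Theorem 1, an isolated axon has $|h|<0.08|f|/\kappa$, whereas in the nerve $|\bar h|>0.995|f|/\kappa$. Independence therefore fails by a factor greater than 12. This is a long-wavelength effect: below about 4 mm, Eq. 4 no longer separates the two responses.

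Eq. 9 also fixes a sign. On this band of wavenumbers, the axons swell on average when $f<0$, that is, when membrane tension *rises*. The force-free law has the same sign for all moduli in the limit $Z/C\to\infty$, where $h_F\to-f/C$ and $S_F\to-2f/C$, while $l_F\to2f/C$. In that limit a nerve that swells also shortens.

### A nerve of overdamped axons can resonate

For softer or smaller nerves, inertia and external drag matter. We call a packing **$\Lambda$-even** if $\Omega$ can be divided into $N$ sets of equal area, the $j$th lying within $\Lambda r$ of $y_j$. Define

$$
X^2=\frac{\varrho\omega R^2}{\eta},\qquad
Y=\frac{8N}{Z}\Big(C-\frac{B^2}{A-iZ}\Big),\qquad
s=e^{-i\pi/4}X,\qquad \lambda^2=i(Y-X^2).
$$

The numbers $X^2$ and $Y$ compare the nerve's inertia and elasticity with viscous drag. Set

$$
\Phi=\frac{Y}{Y-X^2}\left[1-\frac{2sK_1(s)\,I_1(\lambda)/\lambda}{\lambda I_1(\lambda)K_0(s)+sI_0(\lambda)K_1(s)}\right], \tag{10}
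$$

extended by continuity to $Y=X^2$.

**Theorem 3.** *Fix $\Lambda$ and $0<X_0<X_1$. There is a constant $\Gamma$, depending only on these three numbers, with the following property. Suppose the packing is $\Lambda$-even, all axons have the same drive, $X_0\le X\le X_1$, and $N^{-1/2}+kR\le1/\Gamma$. Then, for all elastic moduli,*

$$
\|\bar x-\Phi\,x_F\|\le\Gamma\,(N^{-1/2}+kR)\,\min(1,|Y|)\,\|x_F\|. \tag{11}
$$

At fixed $X$, the factor $\Phi$ is proportional to $Y$ for small $|Y|$ and tends to 1 for large $|Y|$. It thus describes the crossover from a nerve restrained by the bath to the force-free nerve.

Between these limits there can be a resonance. When $C\ll Z$ we have $Y\approx X^2c_N^2/c^2$, where

$$
c_N=\sqrt{\frac{\phi\,C}{2\varrho r}}
$$

is the speed of a longitudinal wave in the nerve as a whole. For large $X$ and a fixed positive ratio $Y/X^2\ne1$, Eq. 10 tends to $Y/(Y-X^2)$. This is the undamped response $1/(1-c^2/c_N^2)$. The height of the peak is as follows.

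**Corollary.** *In the setting of Theorem 3, let $N\to\infty$ and $kR\to0$, with $X$ fixed and $c=c_N$. Then*

$$
\bar h=-\frac{iNf}{Z}\left[1+\frac{4K_0(s)}{sK_1(s)}+o(1)\right],\qquad
|\bar h|\ge(1-o(1))\,\frac{N|f|}{Z}. \tag{12}
$$

An isolated axon has $|h|\le L|f|/Z$. The mean strain per axon is therefore amplified by at least $(1-o(1))N/L$, and the upper bound of Theorem 1 is attained up to the factor $L$.

This happens although the Reynolds-like number of [4], $\alpha=\varrho\omega r^2/\eta=\phi X^2/N$, tends to zero, so that each axon alone is overdamped. The sharpness of the resonance is set by the radius of the nerve. For large $X$, the gain over the force-free response is $X^2/8=N\alpha/8\phi$.

## Discussion

We have determined how AWs combine in a model nerve. In a stiff nerve, the coupling through the fluid makes the answer simpler than it is for one axon: the Bessel functions disappear, along with the details of the packing. In a softer nerve, the same coupling produces cooperative amplification and a resonance.

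The sign in Eq. 9 constrains the electrical drive. El Hady and Machta chose the surface potentials so that $V_m=0$ at rest, which makes $f\ge0$, and they reported swelling. With that choice, the axons of our model garfish nerve become thinner. We have derived all signs from the energy, because the sign of the radial forcing differs between the main text and the supplement of the arXiv version of [4].

Within this model, the observed combination of swelling and shortening [2, 3] points instead to a tension that rises on depolarization. This agrees with the mechanism proposed for single cells [13, 14]. The geometric fact that a tube of fixed volume thickens and shortens when its surface contracts is known; see Heimburg [15]. Theorem 2 gives conditions under which an immersed axon is free to behave in this way, and Eq. 5 includes the axoplasmic flow that the fixed-volume argument omits.

The resonance requires the nerve's axial modulus $\phi C/2r$ to equal $\varrho c^2$. The garfish parameters give $c_N=50$ m/s, far above the conduction speed. At 1 m/s, however, the required modulus is only 1 kPa. Soft unmyelinated bundles would be the place to look, although internal friction in the cytoskeleton, which the model omits, would lower the peak.

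Our results concern identical, infinitely long axons in linear response, with no sheath or adhesion. An incompressible model cannot account for the net volume expansion reported in [3]. The percentages above apply to the mean axonal strain. The constants in Eq. 8 are too crude to give similar accuracy for the outer swelling $S$, and we have not evaluated $\Gamma$. The use of circumferential averages is less restrictive than it appears: for thin, separated axons, Theorem 2(a) survives with different constants when the membrane also resists local strains (Section S5).

A direct test would be to record from bundles of the same axons while varying their number. Independence predicts a strain per axon that does not depend on $N$. For large, slender and evenly packed bundles, Eq. 10 predicts how it should change.

---

# Supplementary Text

Pairings are bilinear, a star denotes complex conjugation, and the Fourier transform is unitary. For a function, $\|u\|$ is the $L^2(\mathbb R^2)$ norm, and a subscript restricts the domain. We write "ext" for $\mathbb R^2\setminus\Omega$.

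We use the Payne–Weinberger inequality [16]: on a convex planar domain $Q$ of diameter $d$,

$$
\|u-\langle u\rangle_Q\|_Q\le(d/\pi)\,\|\nabla u\|_Q .
$$

## S1. Scalar Reduction and Proof of Theorem 1

Incompressibility reads $\nabla\cdot\Delta_\perp=-w$. The divergence theorem then gives $2h_j=-\langle w\rangle_{D_j}$, so the energy depends only on $w$. The divergence-free part of $\Delta_\perp$ is unforced and damped, and hence vanishes. What remains satisfies

$$
|\hat\Delta|^2=(k^{-2}+q^{-2})\,|\hat w|^2 .
$$

On incompressible fields, the linearized Navier–Stokes operator has symbol $-\varrho\omega^2-i\eta\omega(q^2+k^2)$. The principle of virtual work therefore gives Eq. 3, tested against the finite-dissipation space

$$
H=\Big\{u\in H^1(\mathbb R^2):\ \int|\hat u|^2q^{-2}\,d^2q<\infty\Big\}.
$$

Move the elastic terms to the left of Eq. 3. The resulting form is bounded on $H$. Its imaginary part at $(u,u^*)$ is

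$$
\mathcal V[u]=\beta\int\frac{(q^2+k^2)^2}{q^2}\,|\hat u|^2\,d^2q ,
$$

which is the square of an equivalent norm on $H$. The Lax–Milgram theorem gives existence and uniqueness.

Define the Poiseuille profile $\psi_j=2(|y-y_j|^2/r^2-1)$ on $D_j$, and zero elsewhere. Direct integration and Green's identity give

$$
x_i(\psi_j)=(0,\delta_{ij}),\qquad \|\psi_j\|^2=\tfrac43\pi r^2,\qquad \int\nabla\psi_j\cdot\nabla v=8\pi\mu_j(v). \tag{S1}
$$

In particular $\|\nabla\psi_j\|^2=8\pi$, so

$$
|\mu_j(v)|^2\le\|\nabla v\|_{D_j}^2/8\pi. \tag{S2}
$$

Since $\mathcal V[v]\ge\beta\int(q^2+k^2)|\hat v|^2$, the Cauchy–Schwarz inequality also gives

$$
|l_j(v)|^2\le\frac{\mathcal V[v]}{2\pi\beta}\int_0^\infty\frac{J_0(qr)^2\,q\,dq}{q^2+k^2}=\frac{\mathcal V[v]}{2\pi\beta}\,I_0(kr)K_0(kr).
$$

Together these yield $\|x_j\|^2\le L\,\mathcal V[w]/8\pi\beta$.

Testing Eq. 3 with $w^*$ and taking imaginary parts gives $\mathcal V[w]\le\pi r\sum_i|f_i|\,\|x_i\|$. Choose $j$ to maximize $\|x_j\|$ and use $8\pi\beta=\pi rZ/2$. Eq. 4 follows. ∎

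## S2. Two Estimates on the Cross Section

Define the elastic, inner and outer forms

$$
\mathcal K(u,v)=\tfrac{\pi r}{2}\sum_jx_j(u)\cdot\mathsf Kx_j(v),\qquad
\mathcal I(u,v)=\mathcal K(u,v)-i\beta\int_\Omega\nabla u\cdot\nabla v,
$$

$$
\mathcal O(u,v)=\int\Big[\varrho c^2\Big(1+\frac{k^2}{q^2}\Big)+i\eta\omega\Big(2+\frac{k^2}{q^2}\Big)\Big]\hat u(q)\hat v(-q)\,d^2q+i\beta\int_{\rm ext}\nabla u\cdot\nabla v .
$$

With loads $b_j=2f_j(1,1)$, Eq. 3 is equivalent to

$$
\mathcal I(w,v)-\tfrac{\pi r}{2}\sum_jb_j\cdot x_j(v)=\mathcal O(w,v)\qquad\text{for all }v\in H. \tag{S3}
$$

Put $|u|_O^2=(\mathrm{Re}+\mathrm{Im})\,\mathcal O(u,u^*)$. Both parts are nonnegative, so $|\mathcal O(u,v)|\le|u|_O|v|_O$.

**Lemma 1.** *For a $\Lambda$-dense packing and $u\in H^1(\Omega)$,*

$$
\|u\|_\Omega^2\le\frac{4\Lambda^2r}{C}\,\mathcal K(u,u^*)+\frac{64\Lambda^4r}{Z}\,\beta\|\nabla u\|_\Omega^2 .
$$

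*Proof.* Let $Q$ be the Voronoi cell of $y_j$ in $\Omega$, and let $D=D_j$. The cell is convex, contains $D$, and lies within $\Lambda r$ of $y_j$.

If $g$ has zero mean on $Q$, then $\langle g\rangle_D=\int_Qg\,(1_D/|D|-1/|Q|)$. Hence $|\langle g\rangle_D|^2\le(1/|D|-1/|Q|)\|g\|_Q^2$, and

$$
\|g-\langle g\rangle_D\|_Q^2\le\frac{|Q|}{|D|}\|g\|_Q^2\le\Lambda^2\|g\|_Q^2 .
$$

Taking $g=u-\langle u\rangle_Q$ and applying Payne–Weinberger,

$$
\|u\|_Q\le\Lambda r\sqrt\pi\,|\langle u\rangle_D|+\frac{2\Lambda^2r}{\pi}\|\nabla u\|_Q .
$$

Let $|x|_{\mathsf K}^2=x^*\cdot\mathsf Kx$. The triangle inequality for this seminorm and $A\le C$ give

$$
|l|\le|x|_{\mathsf K}/\sqrt C+|\mu|. \tag{S4}
$$

Thus $|\langle u\rangle_D|=|l_j-\mu_j|\le|x_j|_{\mathsf K}/\sqrt C+2|\mu_j|$. Summing in squares over the cells and using Eq. S2,

$$
\|u\|_\Omega\le\Lambda\sqrt{2r\,\mathcal K(u,u^*)/C}+\Big(\frac{\Lambda}{\sqrt2}+\frac{2\Lambda^2}{\pi}\Big)r\,\|\nabla u\|_\Omega .
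$$

The bracket is at most $\sqrt2\Lambda^2$, because $\Lambda\ge1$. Squaring and using $r^2/\beta=16r/Z$ proves the lemma. ∎

**Lemma 2.** *(i) There are $\chi,\psi\in H$, with $\chi=1$ and $\psi=\sum_j\psi_j$ on $\Omega$, such that $|\chi|_O^2$ and $|\psi|_O^2$ are at most $\pi R^2p$.*

*(ii) Every $u\in H^1(\Omega)$ has an extension $\tilde u\in H$ with*

$$
|\tilde u|_O^2\le2\beta\|\nabla u\|_\Omega^2+5p\,\|u\|_\Omega^2 .
$$

*Proof.* Scale lengths so that $\Omega$ is the unit disc, and let $\rho=|y|$. Suppose $g\in H^1$ has zero integral and is supported in $\rho\le2$. By duality, Payne–Weinberger gives $\int|\hat g|^2q^{-2}\le(4/\pi)^2\|g\|^2\le2\|g\|^2$. So $g\in H$, and

$$
|g|_O^2\le(\varrho c^2+2\eta\omega)(1+2k^2)\|g\|^2+\beta\|\nabla g\|_{\rm ext}^2. \tag{S5}
$$

On the annulus $1\le\rho\le2$ put $t=(\rho^2-1)/3$, so that the area element is $3\pi\,dt$. Let $\nu=(2/\pi)\,t(1-t)$ there, and zero elsewhere. Then

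$$
\int\nu=1,\qquad\|\nu\|^2=\frac{2}{5\pi},\qquad\|\nabla\nu\|^2=\frac{40}{9\pi}.
$$

(i) Let $\chi=(1-t)(1-5t)$ on the annulus and zero beyond it. Then $\int\chi=0$, $\|\chi\|^2=2\pi$ and $\|\nabla\chi\|^2=220\pi/9<25\pi$.

Let $\psi=\sum_j\psi_j+\phi\pi\nu$. Then $\int\psi=0$, $\|\psi\|^2\le(\frac43+\frac25)\pi<2\pi$ and $\|\nabla\psi\|_{\rm ext}^2\le40\pi/9$. Eq. S5 gives both claims.

(ii) Extend $u$ to a function $u_1$, equal to $\frac{4-\rho^2}{3\rho^2}\,u(y/\rho^2)$ on the annulus and zero beyond it. Inversion preserves the Dirichlet integral and changes the area element by the factor $\rho^4$. Therefore

$$
\|u_1\|_{\rm ext}\le\|u\|_\Omega,\qquad
\|\nabla u_1\|_{\rm ext}\le\|\nabla u\|_\Omega+\tfrac83\|u\|_\Omega,\qquad
\Big|\int u_1\Big|\le\tfrac73\sqrt\pi\,\|u\|_\Omega .
$$

The function $\tilde u=u_1-\nu\int u_1$ has zero integral. It satisfies

$$
\|\tilde u\|_{\rm ext}\le2.5\|u\|_\Omega,\qquad \|\nabla\tilde u\|_{\rm ext}\le\|\nabla u\|_\Omega+7.6\|u\|_\Omega .
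$$

Thus $\|\tilde u\|^2\le10\|u\|_\Omega^2$ and $\|\nabla\tilde u\|_{\rm ext}^2\le2\|\nabla u\|_\Omega^2+125\|u\|_\Omega^2$. Apply Eq. S5. ∎

## S3. Proof of Theorem 2

We prove (a) for any common load $b_j=b\in\mathbb C^2$, with $x_F=\mathsf M^{-1}b$, since (b) needs this generality. We may assume $b\neq0$.

**The error equation.** Put

$$
w_F=l_F\chi+\mu_F\psi,\qquad e=w-w_F,\qquad a^2=\pi R^2p\,\|x_F\|^2 .
$$

Lemma 2 gives $|w_F|_O\le a$. By Eq. S1 and $8\pi\beta=\pi rZ/2$,

$$
\mathcal I(w_F,v)=\tfrac{\pi r}2\sum_jx_j(v)\cdot\mathsf Mx_F .
$$

This identity holds exactly for every packing. Eq. S3 becomes

$$
\mathcal I(e,v)=\mathcal O(w,v). \tag{S6}
$$

**Energy estimate.** Elasticity and inertia enter with opposite signs, so one test function does not suffice. We use two that agree on $\Omega$. Write $U=\mathcal K(e,e^*)$ and $V=\beta\|\nabla e\|_\Omega^2$.

First take $v=e^*$:

$$
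U-iV=\mathcal O(w,w^*)-\mathcal O(w,w_F^*).
$$

The imaginary part, and the sum of the real and imaginary parts, give

$$
V\le a|w|_O,\qquad |w|_O^2\le U+\sqrt2\,a|w|_O .
$$

Next take $v=\tilde e^{\,*}$, where $\tilde e$ is the extension of $e|_\Omega$ from Lemma 2. The left side of Eq. S6 is unchanged, so

$$
U\le|w|_O|\tilde e|_O .
$$

Lemmas 1 and 2, together with Eq. 6, give $|\tilde e|_O^2\le3V+U/10$.

With $n_1=|w|_O/a$ and $n_2=|\tilde e|_O/a$, these inequalities imply

$$
n_1\le n_2+\sqrt2,\qquad n_2^2\le n_1(3+n_2/10).
$$

Substituting the first into the second gives $n_2<4.54$, and hence $n_1<6$. We conclude that

$$
|w|_O\le6a,\qquad V\le6a^2,\qquad U\le28a^2. \tag{S7}
$$

**The mean response.** By Eq. S1,

$$
\big(\mathcal I(e,\chi),\,\mathcal I(e,\psi)\big)=\tfrac{N\pi r}{2}\,\mathsf M(\bar x-x_F).
$$

By Eqs. S6 and S7 and Lemma 2, each component on the left has modulus at most $6\pi R^2p\|x_F\|$. Each component of $\mathsf M(\bar x-x_F)$ is therefore at most $(12rp/\phi)\|x_F\|$ in modulus.

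Since $|\det\mathsf M|\ge ZC$ and $|B|\le A\le C$, Cramer's rule gives

$$
\|\mathsf M^{-1}g\|\le\Big(\frac1C+\frac4Z\Big)\max(|g_1|,|g_2|). \tag{S8}
$$

Eq. 7 follows.

**Individual axons and the swelling.** By Eqs. S2, S4 and S7, the root mean square of $\|x_j(e)\|$ is at most

$$
\left(\sqrt{\frac{56rp}{\phi C}}+2\sqrt{\frac{12rp}{\phi Z}}\right)\|x_F\|\le\sqrt{68\,\varepsilon}\,\|x_F\| .
$$

Also $-\langle w_F\rangle_\Omega=\phi\mu_F-l_F=S_F$. Lemma 1 and Eq. S7 then give

$$
|S-S_F|^2\le\frac{\|e\|_\Omega^2}{\pi R^2}\le112\Lambda^4\varepsilon\,\|x_F\|^2 .
$$

This proves Eq. 8.

**Arbitrary drives.** Let $x_j$ be the response to the drives $f_j$, and $x_j^b$ the response to a common load $b$. The forms in Eq. S3 are symmetric, so

$$
\sum_jb\cdot x_j=\sum_j2f_j\,(1,1)\cdot x_j^b .
$$

As $\mathsf M$ is also symmetric,

$$
b\cdot\big(\bar x-x_F(\bar f)\big)=\frac2N\sum_jf_j\,(1,1)\cdot(x_j^b-\mathsf M^{-1}b).
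$$

By Eq. 8, the right side has modulus at most $18\sqrt\varepsilon\,f_{\rm rms}\|\mathsf M^{-1}b\|$. Take the supremum over all $b$ whose two components have modulus at most 1, and use Eq. S8. This proves (b). ∎

## S4. Proof of Theorem 3 and the Corollary

Choose units with $R=\beta=1$, so that $\varrho c^2=X^2$ and $r\le N^{-1/2}$. The symbol $\lesssim$ hides constants that depend only on $\Lambda,X_0,X_1$. Write $\|\cdot\|_{\pm1}$ for the $H^{\pm1}(\mathbb R^2)$ norms, and put

$$
\tau=N^{-1/2}+k,\qquad m=\min(1,|Y|)\,|l_F| .
$$

**Algebraic bounds.** Let $\theta=B/(A-iZ)$ and $E=C-B\theta$, so that $Y=8NE/Z$. We have

$$
E=\frac{AC-B^2-iZC}{A-iZ},\qquad El_F=2f(1-\theta)=\frac{2f(2\kappa-iZ)}{A-iZ}.
$$

The first formula gives $\mathrm{Im}\,Y\le0$ and $ZC/|A-iZ|\le|E|\le C$. Combining this with the second formula and with $(A-iZ)\mu_F=2f-Bl_F$,

$$
|\theta|\le\frac{|Y|}{8N},\qquad
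\Big|\frac{2f}{A-iZ}\Big|\le\frac{|Y||l_F|}{8N},\qquad
|\mu_F|\le\frac{|Y||l_F|}{4N}. \tag{S9}
$$

**Sampling.** Let $Q_j$ be the equal-area cells, and define $Ju=l_j(u)$ on $Q_j$. Apply the Poincaré and trace inequalities on the discs of radius $\Lambda r$ about the centers. These discs overlap at most $(\Lambda+1)^2$ times, so

$$
\|u-Ju\|_\Omega\lesssim N^{-1/2}\|\nabla u\|. \tag{S10}
$$

Define

$$
a_J(u,v)=i\int\nabla u\cdot\nabla v+X^2\int uv-Y\int_\Omega Ju\,Jv ,
$$

and let $a_0$ be the same form with $J$ replaced by the identity.

**Lemma 3.** *If $u\in H^1$ and $a_J(u,v)=F(v)$ for all $v\in H^1$, then $\|u\|_1\lesssim\|F\|_{-1}$, uniformly in $Y$ with $\mathrm{Im}\,Y\le0$. The same holds for $a_0$.*

*Proof.* Taking $v=u^*$ and imaginary parts gives $\|\nabla u\|^2\le\|F\|_{-1}\|u\|_1$.

Let $g$ be a fixed smooth cutoff, equal to 0 on $\Omega$ and to 1 for $\rho\ge2$. Take $v=g^2u^*$, for which the term containing $Y$ vanishes. The real part gives

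$$
X^2\|gu\|^2\lesssim\|\nabla u\|\,\|gu\|+\|F\|_{-1}\|u\|_1 .
$$

Hence $\|gu\|^2\lesssim\|F\|_{-1}\|u\|_1$. Poincaré's inequality on the disc $\rho\le3$ gives $\|u\|\lesssim\|gu\|+\|\nabla u\|$. So $\|u\|_1^2\lesssim\|F\|_{-1}\|u\|_1$. ∎

Applying Lemma 3 both to $u$ and to $u-l_F\chi$ shows that

$$
a_J(u,v)=-Yl_F\int_\Omega Jv+F(v)\ \text{ for all }v\quad\Longrightarrow\quad\|u\|_1\lesssim m+\|F\|_{-1}. \tag{S11}
$$

Again the same holds with $J$ replaced by the identity.

**The continuum problem.** Consider

$$
-i\nabla^2u_0+X^2u_0=Y(u_0-1)\,1_\Omega .
$$

For $\lambda\ne0$, let $d=\lambda I_1(\lambda)K_0(s)+sI_0(\lambda)K_1(s)$. Take $u_0$ proportional to $K_0(s\rho)$ outside $\Omega$, and inside take

$$
u_0=\frac{Y}{Y-X^2}\Big[1-\frac{sK_1(s)\,I_0(\lambda\rho)}{d}\Big].
$$

The value and slope then match at $\rho=1$, and $\langle u_0\rangle_\Omega=\Phi$.

We check that $d\ne0$. Since $s^2$ is imaginary, Green's identity gives

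$$
2\pi\,\mathrm{Re}\,[sK_1(s)K_0(s)^*]=\|\nabla K_0(s\rho)\|_{\rm ext}^2>0. \tag{S12}
$$

In particular $K_0(s)$ and $K_1(s)$ are nonzero. If $d$ vanished, the function equal to $K_0(s)I_0(\lambda\rho)$ inside and $I_0(\lambda)K_0(s\rho)$ outside would be a nonzero solution of $a_0(u,\cdot)=0$. This contradicts Lemma 3.

For $\lambda=0$, the inner solution is $iY[(1-\rho^2)/4+K_0(s)/(2sK_1(s))]$. Its mean is

$$
\Phi=iX^2\Big[\frac18+\frac{K_0(s)}{2sK_1(s)}\Big]. \tag{S13}
$$

Lemma 3 shows that $u_0$ depends continuously on $Y$. Eq. S11, and a test of the equation with $\chi$, give

$$
|\Phi|\lesssim\min(1,|Y|),\qquad|\Phi-1|\lesssim1/|Y|. \tag{S14}
$$

**The case $|Y|\le\delta\sqrt N$.** The small constant $\delta$ is fixed below. Put $W=\|w\|_1$. Multiplying Eq. 3 by $q^2/(q^2+k^2)$ gives

$$
-i\nabla^2w+X^2w+G=\sigma,\qquad G=\Pi+ik^2w,\qquad\hat\Pi=\frac{k^2\hat\sigma}{q^2+k^2}. \tag{S15}
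$$

As $\sigma$ is supported in the closed unit disc, $|\hat\sigma(q)|\lesssim\|\sigma\|_{-1}$ for $|q|\le1$. Splitting the integral at $|q|=1$ gives $\|\Pi\|\lesssim k\|\sigma\|_{-1}$. Eq. S15 gives $\|\sigma\|_{-1}\lesssim W+\|\Pi\|$. For small $k$ it follows that $\|G\|\lesssim kW$.

Testing Eq. S15 with $\psi_j$ yields

$$
P_j=8\pi i\mu_j+\zeta_j,\qquad\zeta_j=\int(X^2w+G)\psi_j,\qquad\sum_j|\zeta_j|^2\lesssim W^2/N .
$$

Substituting into Eq. 2, with $\pi r/2=8\pi/Z$,

$$
\mu_j=\frac{2f-Bl_j+Z\zeta_j/8\pi}{A-iZ},\qquad T_j=\frac{\pi Y}{N}(l_j-l_F)+\theta\zeta_j .
$$

Eq. S10 gives $\sum_j|l_j|^2\lesssim NW^2$. With Eq. S9, this implies

$$
\Big(\sum_j|\mu_j|^2\Big)^{1/2}\lesssim N^{-1/2}\big[\,|Y|(|l_F|+W)+W\,\big]. \tag{S16}
$$

Eq. S15 now has the form in Eq. S11, with $u=w$ and

$$
F(v)=\sum_jP_j\mu_j(v)+\theta\sum_j\zeta_jl_j(v)-\int Gv .
$$

By Eqs. S2, S9 and S16,

$$
\|F\|_{-1}\lesssim N^{-1/2}|Y|(|l_F|+W)+\tau W .
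$$

Eq. S11 therefore gives $W\lesssim m+(\delta+\tau)W$. Fix $\delta\le1$ small enough, and take $\tau$ small enough, to absorb the last term. Then

$$
W\lesssim m,\qquad\|F\|_{-1}\lesssim\tau|Y||l_F| .
$$

By Eq. S10, replacing $J$ by the identity changes the equation by a functional of norm $\lesssim N^{-1/2}|Y||l_F|$. Hence $u=w-l_Fu_0$ satisfies $a_0(u,\cdot)=F'$, with $\|F'\|_{-1}\lesssim\tau|Y||l_F|$.

Lemma 3 gives $\|u\|_1\lesssim\tau|Y||l_F|$. Testing with $\chi$ then gives $|Y\int_\Omega u|\lesssim\tau|Y||l_F|$. The better of these two bounds is $|\langle u\rangle_\Omega|\lesssim\tau m$.

Since $\bar l=\langle Jw\rangle_\Omega$, Eq. S10 yields $|\bar l-\Phi l_F|\lesssim\tau m$. Finally, Eqs. S9, S14 and S16 give

$$
|\bar\mu|+|\Phi\mu_F|\lesssim|Y||l_F|/N\lesssim\tau m .
$$

This proves Eq. 11 in this case.

**The case $|Y|>\delta\sqrt N$.** An even packing is $\Lambda$-dense. In our units $p\lesssim1$ and $r/\phi=Z/16N$. Using $|E|\le C$,

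$$
\varepsilon\lesssim\frac{Z}{NC}+\frac1N\le\frac{8}{|Y|}+\frac1N\lesssim N^{-1/2}.
$$

So Eq. 6 holds for large $N$, and $\min(1,|Y|)=1$. Eqs. 7 and S14 then give Eq. 11. ∎

**Proof of the Corollary.** The condition $c=c_N$ is equivalent to $8NC/Z=X^2$. Thus $C/Z\to0$, and consequently

$$
Y\to X^2,\qquad x_F=\frac{2f}{C}\big[(1,0)+o(1)\big].
$$

Theorem 3 gives $\bar h=-(f/C)(\Phi+o(1))$, with $\Phi$ as in Eq. S13. Substituting $X^2/8C=N/Z$ gives the formula in Eq. 12. By Eq. S12, $K_0(s)/(sK_1(s))$ has positive real part, which gives the inequality. ∎

## S5. Membranes That Resist Local Strains

**Proposition.** *Suppose that $kr\le1$ and that the discs of radius $(1+\gamma)r$ about the centers are disjoint, for some $\gamma>0$. Evaluate Eq. 1 with the local hoop and axial strains, and then average around each membrane. Theorem 2(a) remains true, with the constants in Eqs. 6–8 replaced by constants depending only on $\gamma$, $\Lambda$ and $C/\kappa$.*

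*Proof.* The local hoop strain is $(\Delta_n+\Delta_t')/r$. Here $\Delta_n$ and $\Delta_t$ are the normal and circumferential displacements, and the prime is an angular derivative. Let $g_j$ be the deviation of this strain from its mean.

The drive is unchanged. The elastic form gains a nonnegative term that involves only the deviations of the two strains from their means. This term is at least $2\pi r\kappa\sum_j\langle|g_j|^2\rangle$.

We now work with incompressible vector fields of finite dissipation and elastic energy. Include the new term in $\mathcal K$, and define $\mathcal O$ as the full fluid form minus $i\beta\int_\Omega\nabla w\cdot\nabla v$. The inertial form is bounded by a multiple of the dissipation. So the dissipation plus a small multiple of the real part is coercive, and Lax–Milgram still applies.

We claim that any $u\in H$ and any zero-mean functions $g_j$ are realized by a field $\vec\Delta$ with

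$$
|\vec\Delta|_O^2\le c_\gamma\Big[\,|u|_O^2+p\,r^2\sum_j\langle|g_j|^2\rangle\Big], \tag{S17}
$$

where $c_\gamma$ denotes a constant depending only on $\gamma$.

Start with the field of Section S1 that has axial strain $u$. Its transverse part satisfies $\|\nabla\Delta_\perp\|=\|u\|$. On $\partial D_j$ we wish to replace its transverse values by the sum of:

- the translation $\langle\Delta_\perp\rangle_{D_j}$;
- the dilation $h_j\,(y-y_j)$;
- the zero-mean circumferential displacement with derivative $rg_j$.

The required correction has zero flux through the circle. On a bounded Lipschitz domain, $H^{1/2}$ boundary data of zero flux have a divergence-free $H^1$ extension, with norm bounded by a constant times that of the data [17, Ch. I]. Apply this in $D_j$ and in the surrounding annulus, with zero data on the outer circle.

By scaling and the trace and Poincaré inequalities, the gradient of the correction has norm at most $c_\gamma(\|\nabla\Delta_\perp\|_{D_j}+r\langle|g_j|^2\rangle^{1/2})$. Its $L^2$ norm is at most $r$ times a bound of the same form. The supports are disjoint, $kr\le1$, and $(\varrho c^2+2\eta\omega)\|u\|^2\le|u|_O^2$. Eq. S17 follows.

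Now repeat Section S3, with the forms taken sesquilinear. Realize $\chi$ and $\psi$ with $g_j=0$. The new elastic term vanishes against these fields, so Eq. S6 and the identity for the mean response are unchanged.

Realize $\tilde e$ with the same $g_j$ as $e$, so that the two test fields again give the same left side in Eq. S6. Eq. S17 and Lemmas 1 and 2 give $|\tilde e|_O^2\le c_\gamma V+U/10$, once $rp/C$ and $rp/Z$ are small enough in terms of $\gamma$, $\Lambda$ and $C/\kappa$. This yields Eq. S7 with new constants, and Eqs. 7 and 8 follow as before. ∎
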